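\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\mathrm{loss}}

\begin{document}

\title{The Cost of Normalising a Random Number Generator with Drifting Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the un-biasing of $n$ independent bits whose unknown bias stays in a fixed interval $J=[a,b]\subset(0,1)$ and changes by at most $\delta$ per bit, where $0<\delta\le(b-a)/2$. Abbott and Calude showed that von Neumann normalisation brings such a source within distance $\rho$ of uniform if $\delta$ is at most a constant times $\rho/\sqrt n$. That procedure discards a constant fraction of the entropy.

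We construct a deterministic, variable-length normalisation, depending on $n,J,\delta$ and $\rho$, whose distance from uniform, averaged over the output length, is at most $\rho$ for every speed $\delta$. For large $n$ and $5\le t=\log_2(1/\rho)\le\max\{n\delta^{2/3},\log_2 n\}$ the expected number of bits it discards is, in the worst case, of order
\[ n\delta^2+n^{3/5}(\delta t)^{2/5}+\log n, \]
and we prove that no normalisation achieves a smaller order. For $\delta=1/n$ and fixed $\rho\le1/32$ this is $n^{1/5}$. When $\delta$, $\rho$ and $t/(n\delta^4)$ tend to zero we also find the exact leading constant.
\end{abstract}

\section{Introduction}

The bias of a quantum random number generator (QRNG) moves with the temperature and the state of its detectors. Abbott and Calude~\cite{AC} modelled this by a source of independent bits in which the probability of a $1$ remains in a fixed interval and changes by at most $\delta$ from one bit to the next. They analysed von Neumann's procedure~\cite{vN}, which maps $01$ to $0$, maps $10$ to $1$ and deletes the other pairs. Their main theorem says that an output of length $m$ is $\rho$-close to uniform when $\delta$ is at most a constant times $\rho/\sqrt m$. Their worst-case analysis is exact, so further progress needs a different procedure. Two things call for improvement: the permitted drift shrinks as the run gets longer, and most of the entropy is thrown away.

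Each problem has a known solution on its own. For constant bias, the procedures of Elias~\cite{Elias} and Peres~\cite{Peres} attain the entropy rate, the former with a loss of $O(\log n)$ bits out of $n$. Seroussi and Weinberger~\cite{SW} found the optimal loss for sources of finite memory. Garivier~\cite{Gar} recently analysed Peres's procedure for exchangeable and piecewise exchangeable sources. For independent bits with varying bias, on the other hand, linear correctors and other deterministic extractors have very small error whatever the drift~\cite{Lach,KRVZ,ZBlin}. Their output length is fixed, so it is dictated by the worst admissible source, and on better sources the loss is linear in $n$.

Closer to our problem are the variable-length extractors of Zhou and Bruck~\cite{ZBvar}. The fraction of entropy these may lose is governed by the distance from the source to a known or stationary process, that is, by the amplitude of the drift instead of its speed. Closest in method is the probability estimation framework of Knill, Zhang and Bierhorst~\cite{KZB,ZKB}. There one bounds the probability of the observed string with a supermartingale, which may be tuned to earlier observations, and then applies a seeded extractor. To our knowledge, no earlier work determines how much entropy must be given up in order to tolerate drift of a given speed.

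Our main results are as follows. Let the bias lie in $J=[a,b]\subset(0,1)$, let $0<\delta\le(b-a)/2$ and $\rho\le 1/2$, and put $t=\log_2(1/\rho)$. Let $\Lambda$ be the least worst-case loss, in bits, of a deterministic normalisation whose distance from uniform, averaged over the output length, is at most $\rho$ for all these sources. Precise definitions are in Section~\ref{sec:model}; for $\rho\le1/n$ the loss equals the entropy minus the expected output length, to within three bits. We prove that
\[ \Lambda=\Theta\!\left(n\delta^2+n^{3/5}(\delta t)^{2/5}+\log n\right) \]
for large $n$ and $5\le t\le\max\{n\delta^{2/3},\log_2n\}$, with constants depending only on $J$ (Theorem~\ref{thm:main}). The upper bound holds for all $t$ if a term $t$ is added (Theorem~\ref{thm:upper}). For rational parameters it can be achieved in polynomial time at a further cost of $O((t+\log n)\log n)$ bits. If $\delta$, $\rho$ and $t/(n\delta^4)$ tend to zero, then (Theorem~\ref{thm:sharp})
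\[ \Lambda\sim\frac{n\delta^2}{4v\ln2},\qquad v=\min_{p\in J}p(1-p). \]

The construction follows the estimate-then-extract scheme of~\cite{KZB,ZKB} and, as in~\cite{ZBvar}, takes its seed from the first bits of the source. The new ingredient is a one-sided estimator of the self-information of a drifting source which has optimal accuracy. It uses two ideas from statistics: correcting a rough estimate by estimating the terms of a Taylor expansion~\cite{BR,BM}, and estimating the error of an estimator from fresh data~\cite{RV}. The lower bound adapts Ingster's perturbations with random signs~\cite{IS}.

\section{Notation}

Let $B=\{0,1\}$, let $B^n$ be the set of strings of length $n$, and let $|x|$ be the length of $x$. The uniform distribution on $B^m$ is $U_m$. We write $\log$ for the logarithm to base $2$ and $z^+=\max\{z,0\}$. For distributions $P,Q$ on a finite set put
\[ \Delta(P,Q)=\frac12\sum_x|P(x)-Q(x)|,\qquad D(P\|Q)=\sum_xP(x)\ln\frac{P(x)}{Q(x)}. \]
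We call $P$ and $Q$ $\rho$-close if $\Delta(P,Q)\le\rho$. A number $p\in(0,1)$ is identified with the distribution on $B$ given by $p(1)=p$, $p(0)=1-p$.

Throughout, $J=[a,b]$ is fixed, with $0<a<b<1$, and
\[ \beta=(b-a)/2,\qquad v=\min_{p\in J}p(1-p). \]
The letters $c,C$ denote positive constants which may change from line to line. \emph{All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $J$.} We always assume $n\ge2$ and $0<\rho\le1/2$, and we put $t=\log(1/\rho)$.

We use three published results. The first is Hoeffding's lemma~\cite{Hoe}: if $\xi$ is the average of $\ell$ independent bits minus its expectation, then
\begin{equation}\label{hoeffding}
\E e^{u\xi}\le e^{u^2/(8\ell)}\qquad\text{for all real }u.
\end{equation}
In particular $\E\xi^k\le C\ell^{-k/2}$ for $k=2,8$. The other two concern seeded extractors and codes.

\begin{Fact}\label{fact:ext}
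For integers $1\le k\le n$ and $0<\varepsilon<1/2$ there is a function $\mathrm{Ext}:B^n\times B^w\to B^m$, with $m\ge k-2\log(1/\varepsilon)-O(1)$ and $w=O(\log(n/\varepsilon))$, which has the following property. If $X$ takes each value with probability at most $2^{-k}$, and the seed $Y$ is uniform and independent of $X$, then $\mathrm{Ext}(X,Y)$ is $\varepsilon$-close to $U_m$ {\rm\cite[Chapter~6]{Vad}}. With $w=O(\log n\cdot\log(n/\varepsilon))$ there is such a function computable in polynomial time {\rm\cite{GUV}}.
\end{Fact}

\begin{Fact}\label{fact:code}
For every $k$ one can construct in polynomial time a generator matrix of a binary linear code with dimension $k$, length $O(k)$ and minimum distance at least $k$.
\end{Fact}

Fact~\ref{fact:code} is obtained from Justesen's codes~\cite{Jus} by passing to a subcode and repeating each coordinate a bounded number of times.

\section{The model}\label{sec:model}

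\subsection{Source probability space}

Let $\PP_n(\delta)$ be the set of $\p=(p_1,\dots,p_n)\in J^n$ with $|p_{i+1}-p_i|\le\delta$ for all $i<n$. The source $\p$ produces a string $X=X_1\dots X_n$ with distribution
\[ R_\p(x)=\prod_{i=1}^np_i(x_i). \]
This is the model of~\cite[Section~3.5]{AC}, where $\beta$ bounds the amplitude of the drift and $\delta\le\beta$ bounds its speed. A source is \emph{constant} if all $p_i$ are equal. The \emph{self-information} of $x$ is $I_\p(x)=-\log R_\p(x)$, and the entropy is $H(\p)=\E I_\p(X)\le n$.

\subsection{Target probability space and loss}

A \emph{normalisation} is a function $\Phi:B^n\to\bigcup_{m\le n}B^m$. Given a source $\p$, let $\pi(m)$ be the probability that $|\Phi(X)|=m$. When $\pi(m)>0$, the target distribution $R_{n\to m}$ is the distribution of $\Phi(X)$ conditional on this event.

\begin{Definition}
The \emph{error} and the \emph{loss} of $\Phi$ on the source $\p$ are
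\[ \err(\Phi,\p)=\sum_m\pi(m)\,\Delta(R_{n\to m},U_m),\qquad
\loss(\Phi,\p)=\E\big(I_\p(X)-|\Phi(X)|\big)^+. \]
We call $\Phi$ a \emph{$(\delta,\rho)$-normalisation} if $\err(\Phi,\p)\le\rho$ for every $\p\in\PP_n(\delta)$. The minimum of $\sup_{\p\in\PP_n(\delta)}\loss(\Phi,\p)$ over all $(\delta,\rho)$-normalisations is denoted by $\Lambda(n,\delta,\rho)$.
\end{Definition}

If $\nu$ is the distribution of $\Phi(X)$ and $\nu^*(y)=\pi(|y|)2^{-|y|}$, then $\err(\Phi,\p)=\Delta(\nu,\nu^*)$. The normalisation which always returns the empty string has error $0$, so $\Lambda\le n$.

The next lemma, a converse of the usual information-spectrum kind~\cite{Han}, shows that the self-information is the right benchmark for the output length.

\begin{Lemma}\label{lem:converse}
If $\err(\Phi,\p)\le\rho$, then with probability at least $1-2\rho$,
\begin{equation}\label{converse}
I_\p(X)-|\Phi(X)|\ \ge\ -1-\log\pi(|\Phi(X)|)\ \ge\ -1.
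\end{equation}
\end{Lemma}
\begin{proof}
Let $\Omega=\{y\mid\nu(y)>2\nu^*(y)\}$. Then $\nu(\Omega)/2\le\nu(\Omega)-\nu^*(\Omega)\le\rho$. If $y=\Phi(x)\notin\Omega$, then $R_\p(x)\le\nu(y)\le2\pi(|y|)2^{-|y|}$, which is~\eqref{converse}.
\end{proof}

\begin{Fact}
If $\err(\Phi,\p)\le\rho$, then $0\le\loss(\Phi,\p)-\big(H(\p)-\E|\Phi(X)|\big)\le1+2\rho n$.
\end{Fact}
\begin{proof}
The difference is the expectation of $(|\Phi(X)|-I_\p(X))^+$. This variable is at most $1$ when~\eqref{converse} holds, and at most $n$ always.
\end{proof}

So for $\rho\le1/n$ the loss is the usual redundancy, to within three bits. For larger $\rho$, taking the positive part prevents a normalisation from gaining credit by occasionally emitting a long, useless string.

\begin{Example}
Apply von Neumann normalisation to the source $a,a+\delta,a,a+\delta,\dots$. Each pair survives with probability at least $2v$. Given their number, the output bits are independent and equal to $0$ with probability at least $(1+\delta)/2$. By Chebyshev's inequality for the number of zeros, the error tends to $1$ if $\delta\sqrt n\to\infty$. On a constant source $p$ the loss is at least $H(\p)-np(1-p)\ge cn$.
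\end{Example}

\section{Normalisation of a source with drifting bias}

Our main task is to compute, without knowing $\p$, a number which is rarely above $I_\p(X)$ and on average only slightly below it. In this section $0<\delta\le1$.

\subsection{The information in one window}

Fix an integer $1\le\ell\le\delta^{-2/3}$ and consider a \emph{window} of $8\ell$ bits produced by a source in $\PP_{8\ell}(\delta)$. Fix also a number $r\in J$, to be thought of as a guess for the bias, and put
\[ d_i=p_i-r,\qquad V=\sum_{i=1}^{8\ell}d_i^2. \]
The sum $-\sum_i\ln r(X_i)$ overestimates the self-information (in natural units) by $\sum_iD(p_i\|r)$ on average. We shall estimate this excess and subtract it.

For $k\ge2$ the $k$th Taylor coefficient of $p\mapsto D(p\|r)$ at a point $z$ is
\[ \tau_k(z)=\frac1{k(k-1)}\left(\frac{(-1)^k}{z^{k-1}}+\frac1{(1-z)^{k-1}}\right). \]
Let $g_k=\tau_k(r)$ for $2\le k\le7$, let $g_8=\max_{z\in J}\tau_8(z)$, and let $T(u)=\sum_{k=2}^8g_ku^k$. Then $|g_k|\le C$ and $0<g_2\le1/(2v)$. Since $\tau_8>0$, Taylor's theorem gives
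\begin{equation}\label{taylor}
0\le T(d_i)-D(p_i\|r)\le g_8d_i^8.
\end{equation}

Cut the window into consecutive blocks $K_1,\dots,K_8$ of length $\ell$ and put
\[ Y_j=\frac1\ell\sum_{i\in K_j}(X_i-r),\qquad \mu_j=\E Y_j=\frac1\ell\sum_{i\in K_j}d_i. \]
The $Y_j$ are independent and lie in $[-1,1]$. To estimate the powers of $d_i$ we use the multilinear polynomials
\[ G_2(y)=\frac{y_1y_2+y_3y_4+y_5y_6+y_7y_8}4,\qquad
G_k(y)=\binom8k^{-1}\sum_{j_1<\dots<j_k}y_{j_1}\cdots y_{j_k}\quad(3\le k\le8). \]
For a safety margin $\eta\in[0,2]$, chosen below, let $G=\eta G_2+\sum_{k=2}^8g_kG_k$. The \emph{score} of the window and its deviation from the truth are
\[ s=-\sum_i\ln r(X_i)-8\ell\,G(Y),\qquad Z=s+\sum_i\ln p_i(X_i). \]
The score is computed from $r$ and the observed bits, without reference to $\p$. We first bound the fluctuations of $Z$, then its mean.

\begin{Lemma}\label{lem:fluct}
There are constants $A\ge1$ and $0<\lambda_0\le1/A$ such that, for all $\eta\in[0,2]$ and $0<\lambda\le\lambda_0$,
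\[ \ln\E e^{\lambda(Z-\E Z)}\le A\lambda^2(1+V). \]
\end{Lemma}
\begin{proof}
We have $\ln(p_i(X_i)/r(X_i))=D(p_i\|r)+\theta_i(X_i-p_i)$, where
\[ \theta_i=\ln\frac{p_i}{1-p_i}-\ln\frac r{1-r},\qquad|\theta_i|\le|d_i|/v. \]
Put $\xi_j=Y_j-\mu_j$ and $h_j=\partial_jG(Y_1,\dots,Y_{j-1},\mu_j,\dots,\mu_8)$. As $G$ is multilinear, $\E G(Y)=G(\mu)$. Replacing $\mu_j$ by $Y_j$ one coordinate at a time gives $G(Y)-G(\mu)=\sum_j\xi_jh_j$. Hence
\begin{equation}\label{nine}
Z-\E Z=\sum_i\theta_i(X_i-p_i)-\sum_{j=1}^88\ell\,\xi_jh_j.
\end{equation}
Regard the first sum as a single term $Z_0$, so that there are nine terms. By~\eqref{hoeffding}, $\E e^{9\lambda Z_0}\le e^{C\lambda^2V}$.

The polynomial $\partial_jG$ has bounded coefficients and no constant term, so $|\partial_jG(y)|\le C\sum_k|y_k|$ on $[-1,1]^8$. Since $\ell\sum_k\mu_k^2\le V$, this gives $\ell h_j^2\le C(V+\ell\sum_k\xi_k^2)$. If $\mathcal N$ is an independent standard normal variable and $0\le u\le1$, then by~\eqref{hoeffding},
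\[ \E e^{u\ell\xi_k^2}=\E e^{\sqrt{2u\ell}\,\xi_k\mathcal N}\le\E e^{u\mathcal N^2/4}=(1-u/2)^{-1/2}\le e^u. \]
Now $h_j$ is independent of $\xi_j$, so another use of~\eqref{hoeffding} yields
\[ \E e^{-72\lambda\ell\xi_jh_j}\le\E e^{648\lambda^2\ell h_j^2}
\le e^{C\lambda^2V}\prod_{k=1}^8\E e^{C\lambda^2\ell\xi_k^2}\le e^{C\lambda^2(V+8)}, \]
provided $C\lambda^2\le1$. H\"older's inequality, applied to the nine terms of~\eqref{nine}, completes the proof.
\end{proof}

\begin{Lemma}\label{lem:bias}
Let $\mathcal E_k=\sum_id_i^k-8\ell\,G_k(\mu)$. Then
\[ 0\le\mathcal E_2\le4\ell(2\ell-1)^2\delta^2,\qquad
\left|\sum_{k=3}^8g_k\mathcal E_k\right|\le\ell^2\delta^{5/3}V+C\ell^3\delta^{7/3}. \]
\end{Lemma}
\begin{proof}
The blocks $K_1,K_2$ contribute to $\mathcal E_2$ the quantity
\[ \sum_{i\in K_1\cup K_2}d_i^2-2\ell\mu_1\mu_2=\frac1\ell\sum_{i\in K_1}\sum_{i'\in K_2}(d_i-d_{i'})^2, \]
which lies between $0$ and $\ell(2\ell-1)^2\delta^2$. The same holds for the other three pairs.

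Let $\bar d$ be the mean of the $d_i$, which is also the mean of the $\mu_j$. The differences $d_i-\bar d$ and $\mu_j-\bar d$ are at most $8\ell\delta\le8\delta^{1/3}$ in absolute value. For $k\ge3$, expand $\mathcal E_k$ in these differences. The terms of degree zero cancel. Those of degree one vanish, because $G_k$ is symmetric and each family of differences sums to zero. Therefore, as $|\bar d|\le1$,
\[ \left|\sum_{k=3}^8g_k\mathcal E_k\right|\le C\ell\sum_{k=3}^8\sum_{j=2}^k|\bar d|^{k-j}(\ell\delta)^j\le C\ell^3\delta^2\big(|\bar d|+\delta^{1/3}\big). \]
Finally $C\delta^2|\bar d|\le\delta^{5/3}\bar d^{\,2}+C^2\delta^{7/3}/4$ and $\ell\bar d^{\,2}\le V$.
\end{proof}

Given $0<\lambda\le\lambda_0$, we now choose
\[ \eta=A\lambda+\ell^2\delta^{5/3}. \]
This lies in $[0,2]$ because $\ell^2\delta^{5/3}\le\delta^{1/3}$.

\begin{Lemma}\label{lem:window}
There is a constant $A'$ such that, with
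\[ \Gamma_\ell=\frac{2\ell(2\ell-1)^2\delta^2}v+A'\big(\lambda+\ell^3\delta^{7/3}\big), \]
we have, for every $r\in J$,
\[ \E e^{\lambda(Z-\Gamma_\ell)}\le1,\qquad -\E Z\le g_8\sum_id_i^8+2\eta V+C\ell^3\delta^{7/3}. \]
\end{Lemma}
\begin{proof}
From $\E Z=\sum_iD(p_i\|r)-8\ell\,G(\mu)$ we get
\[ \E Z=-\sum_i\big(T(d_i)-D(p_i\|r)\big)-\eta V+(g_2+\eta)\mathcal E_2+\sum_{k=3}^8g_k\mathcal E_k. \]
The second claim follows from~\eqref{taylor} and Lemma~\ref{lem:bias}. For the first, note that $\ell^3\delta^2\le1$, so
\[ \eta\mathcal E_2\le16\eta\ell^3\delta^2\le16(A\lambda+\ell^3\delta^{7/3}). \]
Using~\eqref{taylor} and Lemma~\ref{lem:bias} again, together with $g_2\le1/(2v)$, we obtain
\[ \E Z\le-A\lambda V+\frac{2\ell(2\ell-1)^2\delta^2}v+C\big(\lambda+\ell^3\delta^{7/3}\big). \]
For $A'=A+C$ this says that $\E Z+A\lambda(1+V)\le\Gamma_\ell$. Now apply Lemma~\ref{lem:fluct}.
\end{proof}

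\noindent{\bf Comment.} The first inequality of Lemma~\ref{lem:window} does not require $r$ to be a good guess. A poor guess can shorten the final output, but it will not affect the bound on the error.

\subsection{The information in the whole string}

We cover the string with windows and guess the bias of each from the bits before it.

\begin{Proposition}\label{prop:S}
Let $1\le L\le\delta^{-2/3}$ be an integer and let $0<\lambda\le\lambda_0$. There is a real function $S$ on $B^n$ such that, for every $\p\in\PP_n(\delta)$,
\begin{align}
\E\,2^{\lambda(S(X)-I_\p(X))}&\le1,\label{sound}\\
\E\big(I_\p(X)-S(X)\big)&\le\frac{n(2L-1)^2\delta^2}{4v\ln2}+C\left(nL^2\delta^{7/3}+\frac{\lambda n}L+\log n\right).\label{tight}
\end{align}
\end{Proposition}
\begin{proof}
Skip the first bit. Whenever $i$ bits have been passed and $n-i\ge8$, form a window from the next $8\ell$ bits, where
\[ \ell=\min\{L,\ i,\ \floor{(n-i)/8}\}. \]
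At most eight bits lie outside the windows. A window with $\ell=i$ multiplies $i$ by $9$, and one with $\ell=\floor{(n-i)/8}$ is the last. So there are at most $n/L+\log n+1$ windows.

Let $M=\ceil{\delta^{-2/3}}$. For the window following bit $i$, let $r$ be the point of $J$ nearest to the average of the preceding $\min\{i,M\}$ bits. Define
\[ S=\frac1{\ln2}\sum_{\text{windows}}(s-\Gamma_\ell). \]
Then
\begin{equation}\label{split}
(S-I_\p)\ln2=\sum_{\text{windows}}(Z-\Gamma_\ell)+\sum_{j\text{ outside}}\ln p_j(X_j).
\end{equation}
Lemma~\ref{lem:window} applies to each window conditionally on the earlier bits. The last sum in~\eqref{split} is negative, so taking conditional expectations from the last window back to the first proves~\eqref{sound}.

Let $j$ be a position in the window following bit $i$, so that $j\le9i$. The expectation of the average defining $r$ is within $(M+8L)\delta\le10\delta^{1/3}$ of $p_j$. Moving the average into $J$ does not increase its distance from $p_j$. By the moment bounds following~\eqref{hoeffding}, $d_j=p_j-r$ satisfies $\E d_j^k\le C(j^{-k/2}+\delta^{k/3})$ for $k=2,8$. Hence
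\[ \sum_j\E d_j^2\le C(\log n+n\delta^{2/3}),\qquad\sum_j\E d_j^8\le C(1+n\delta^{8/3}). \]
In every window $\eta\le A\lambda+L^2\delta^{5/3}\le2$. Moreover $\delta^{2/3}\le1/L$, and the values of $\ell$ sum to at most $n/8$. Lemma~\ref{lem:window} therefore gives
\begin{align*}
-\sum_{\text{windows}}\E Z&\le C\big(nL^2\delta^{7/3}+\lambda n/L+\log n\big),\\
\sum_{\text{windows}}\Gamma_\ell&\le\frac{n(2L-1)^2\delta^2}{4v}+C\big(nL^2\delta^{7/3}+\lambda n/L+\log n\big).
\end{align*}
The bits outside the windows have total entropy at most $8$, so~\eqref{tight} follows from~\eqref{split}.
\end{proof}

\subsection{Approximating the uniform distribution}

We obtain a seed with a standard linear corrector, as in~\cite{Lach,ZBlin}.

\begin{Fact}\label{fact:seed}
For $w\ge1$ and $0<\varepsilon<1/2$ there are $n'=O(w+\log(1/\varepsilon))$ and a polynomial-time map $B^{n'}\to B^w$ whose output is $\varepsilon$-close to $U_w$ for every source in $J^{n'}$.
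\end{Fact}
\begin{proof}
Take the least $k\ge w$ with $2^w(1-2v)^k\le\varepsilon$. Multiply the input, modulo $2$, by $w$ rows of the matrix in Fact~\ref{fact:code}. Every non-trivial parity of the output is a parity of at least $k$ input bits. Since $|1-2p|\le1-2v$ on $J$, the corresponding Fourier coefficient has absolute value at most $(1-2v)^k$. By Fourier inversion each output probability is within $(1-2v)^k$ of $2^{-w}$.
\end{proof}

\begin{Proposition}\label{prop:Phi}
For $L$ and $\lambda$ as in Proposition~\ref{prop:S},
\[ \Lambda(n,\delta,\rho)\le\frac{n(2L-1)^2\delta^2}{4v\ln2}+C\left(nL^2\delta^{7/3}+\frac{\lambda n}L+\frac t\lambda+\log n\right). \]
\end{Proposition}
\begin{proof}
Put $\varepsilon=\rho/4$ and $u=\ceil{\log((n+1)/\varepsilon)}$. Choose integers $w=O(t+\log n)$ and $u'=O(t)$ such that all the extractors of Fact~\ref{fact:ext} with error $\varepsilon$ and input length at most $n$ have seed length at most $w$ and output length at least $k-u'$. Let $n'=O(t+\log n)$ be given by Fact~\ref{fact:seed}. If $n'>n-2$, the bound $\Lambda\le n$ suffices. Otherwise write $X=X'X''$, where $|X'|=n'$ and $|X''|=n''=n-n'$. Let $I'$ and $I''$ be the self-informations of the two parts.

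\emph{Construction.} Compute a seed from $X'$ by Fact~\ref{fact:seed}, and compute $S=S(X'')$ by Proposition~\ref{prop:S}. Let $k$ be the point of $\{0,\dots,n''\}$ nearest to $\floor{S-(t+2)/\lambda}$, and let $m=(k-u-u')^+$. If $m=0$, output the empty string. Otherwise apply the extractor with parameters $k-u$ and $\varepsilon$ to $X''$ and the seed, and output the first $m$ bits.

\emph{Error.} The length $m$ depends only on $X''$, which is independent of $X'$. Replacing the seed by a uniform one therefore moves $\nu$ by at most $\varepsilon$ and leaves $\nu^*$ unchanged. By~\eqref{sound} and Markov's inequality,
\[ \Pr(k>I'')\le\Pr\big(S-I''>(t+2)/\lambda\big)\le2^{-t-2}=\varepsilon. \]
Let $\Omega_j$ be the event that $k=j\le I''$, and call it large if its probability is at least $\varepsilon/(n+1)$. The large events are disjoint and have total probability at least $1-2\varepsilon$. Conditional on a large $\Omega_j$, each value of $X''$ has probability at most $2^{-(j-u)}$, so the output is $\varepsilon$-close to $U_m$. Altogether $\Delta(\nu,\nu^*)\le\varepsilon+2\varepsilon+\varepsilon=\rho$.

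\emph{Loss.} Since $k\ge\min\{n'',S-(t+2)/\lambda-1\}$, we have
\[ (I_\p(X)-m)^+\le I'+(I''-S)^++(I''-n'')^++\frac{t+2}\lambda+1+u+u'. \]
Here $\E I'\le n'$. The inequality $z^+\le2^z$ gives $\E(I''-n'')^+\le\E2^{I''-n''}=1$. Together with~\eqref{sound} it also gives
\[ \E(I''-S)^+=\E(I''-S)+\E(S-I'')^+\le\E(I''-S)+1/\lambda. \]
The result follows from~\eqref{tight}.
\end{proof}

It remains to choose $L$ and $\lambda$. Two quantities govern both this choice and the lower bound:
\begin{equation}\label{scale}
L_*=\left(\frac t{n\delta^4}\right)^{1/5},\qquad
W=n^{3/5}(\delta t)^{2/5}=n\delta^2L_*^2=\sqrt{nt/L_*}.
\end{equation}
The three conditions $t\le n\delta^{2/3}$, $t\le W$ and $L_*\le\delta^{-2/3}$ are equivalent.

\begin{Theorem}\label{thm:upper}
For all $n\ge2$, $0<\delta\le1$ and $0<\rho\le1/2$,
\begin{align}
\Lambda(n,\delta,\rho)&\le C\big(n\delta^2+n^{3/5}(\delta t)^{2/5}+t+\log n\big),\label{upperA}\\
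\Lambda(n,\delta,\rho)&\le\frac{n\delta^2}{4v\ln2}+C\big(n\delta^{7/3}+\sqrt{nt}\,\big).\label{upperB}
\end{align}
If $a,b,\delta$ are rational and $t$ is an integer, each bound, increased by $O((t+\log n)\log n)$, is achieved by a $(\delta,\rho)$-normalisation computable in time polynomial in $n$ and the size of the parameters.
\end{Theorem}
\begin{proof}
As $\Lambda\le n$, we may assume $t\le n$. Taking $L=1$ and $\lambda=\lambda_0\sqrt{t/n}$ in Proposition~\ref{prop:Phi} gives~\eqref{upperB}.

For~\eqref{upperA} we may also assume $t\le n\delta^{2/3}$. Indeed, otherwise we enlarge the class of sources by raising $\delta$ to $(t/n)^{3/2}\le1$, after which $n\delta^2\le W=t$. Take $L=\max\{1,\floor{L_*}\}\le\delta^{-2/3}$ and $\lambda=\lambda_0\sqrt{tL/n}\le\lambda_0$. Proposition~\ref{prop:Phi} gives
\[ \Lambda\le C\big(nL^2\delta^2+\sqrt{nt/L}+\log n\big). \]
Since $L^2\le1+L_*^2$ and $L\ge L_*/2$, the claim follows from~\eqref{scale}.

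For the last statement use the polynomial-time extractor of Fact~\ref{fact:ext}. This only changes $w$ and $n'$, to $O((t+\log n)\log n)$. The constants $A,A',\lambda_0$ can be taken rational. The value of $\lambda$ can be rounded down, and the raised value of $\delta$ rounded up, within a factor of two. The function $S$ is a sum of $O(n)$ elementary terms, so a lower approximation to within $1$ can be computed in polynomial time. Using it to define $k$ costs one more bit.
\end{proof}

The guarantee can also be stated for the individual target distributions considered in~\cite{AC}.

\begin{Corollary}
There is a normalisation with loss bounded as in~\eqref{upperA} such that, for every $\p\in\PP_n(\delta)$, we have $\Delta(R_{n\to m},U_m)\le\rho$ for all lengths $m$ outside a set of total probability at most $\rho$.
\end{Corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $\rho^2$ in place of $\rho$, and use Markov's inequality.
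\end{proof}

\section{The loss that cannot be avoided}

In this section $0<\delta\le\beta$, and $\Phi$ is an arbitrary $(\delta,\rho)$-normalisation. We bound from below the supremum $\Lambda_0(\Phi)$ of its loss over the \emph{constant} sources.

\subsection{Drift which cannot be detected}

Let $p\in J$, and let $1\le L\le n/2$ be an integer with $p\pm L\delta\in J$. Put $N=\floor{n/(2L)}$ and
\[ \phi_i=\delta\min\{i,2L-i\}\qquad(1\le i\le2L). \]
For $\omega\in\{-1,1\}^N$ consider the source with bias $p+\omega_j\phi_i$ at position $2L(j-1)+i$, for $1\le j\le N$, and bias $p$ at any remaining positions. It belongs to $\PP_n(\delta)$. Denote its distribution by $R_\omega$, and the average of these distributions by $\bar R$. Let $R_0$ and $I_0$ be the distribution and self-information of the constant source $p$.

Let $Q$ be the joint distribution of a uniform $\omega$ and a string $X$ drawn from $R_\omega$, and put $F=R_\omega(X)/R_0(X)$. Lemma~\ref{lem:converse}, applied to each $R_\omega$, gives
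\begin{equation}\label{transfer}
Q\big(I_0(X)-|\Phi(X)|\ge\log F-1\big)\ge1-2\rho.
\end{equation}

\begin{Proposition}\label{prop:low1}
We have
\[ \Lambda_0(\Phi)\ge(1-2\rho)\frac{(n-1)\delta^2}{4(v+\delta)\ln2}-C(1+\delta\sqrt n). \]
In particular, $\Lambda_0(\Phi)\ge cn\delta^2-C$ if $\rho\le1/32$.
\end{Proposition}
\begin{proof}
The minimum $v$ is attained at an endpoint of $J$. Let $p\in J$ be at distance $\delta$ from that endpoint, so that $p\pm\delta\in J$ and $p(1-p)\le v+\delta$. Take $L=1$. Each sign $\omega_j$ then affects only one bit, so $\bar R=R_0$.

Under $Q$, the variable $\ln F$ is a sum of $N\ge(n-1)/2$ independent terms, each at most $C\delta$ in absolute value. Each has mean $\psi(\delta)$, where
\[ \psi(z)=\tfrac12\big(D(p+z\|p)+D(p-z\|p)\big). \]
We have $\psi(0)=\psi'(0)=0$, and $\psi''\ge1/(p(1-p))$ by the convexity of $q\mapsto1/(q(1-q))$. Thus $\psi(\delta)\ge\delta^2/(2(v+\delta))$. Let $\Omega$ be the event in~\eqref{transfer}. Since $X$ has distribution $R_0$ under $Q$, the loss on the constant source is at least
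\[ \E_Q\big[(\log F-1)\mathbf1_\Omega\big]\ge(1-2\rho)\,\E_Q\log F-\E_Q\big|\log F-\E_Q\log F\big|-1. \]
The mean absolute deviation is at most $C\delta\sqrt n$, which proves the first claim. The second follows because $\delta\sqrt n$ is the square root of $n\delta^2$.
\end{proof}

\subsection{Drift which cannot be excluded}

For larger $L$ the mixture $\bar R$ differs from $R_0$. As long as $L$ is small compared with $L_*$, however, it cannot be ruled out with confidence $1-\rho$.

\begin{Proposition}\label{prop:low2}
If $5\le t\le n\delta^{2/3}$, then $\Lambda_0(\Phi)\ge cW-C$.
\end{Proposition}
\begin{proof}
Fix a constant $0<\zeta\le\beta$ with $\zeta^3\le v^2/20$, and let $L=\floor{\zeta L_*}$. If $L=0$, then $W\le\zeta^{-2}n\delta^2$ by~\eqref{scale}, and Proposition~\ref{prop:low1} applies. Otherwise
\[ \zeta L_*/2\le L\le\zeta L_*\le\zeta\delta^{-2/3}\le\zeta n. \]
So $L\le n/2$ and $L\delta\le\beta$, and we may use the construction above with $p=(a+b)/2$. Put
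\[ \sigma=\sum_{i=1}^{2L}\phi_i^2=\frac{(2L^3+L)\delta^2}3\le L^3\delta^2\le\zeta^3,\qquad V=N\sigma. \]
As $N\ge n/(4L)$, we have $V\ge nL^2\delta^2/6\ge\zeta^2W/24$.

We first bound $D_0=D(R_0\|\bar R)$. On one stretch of $2L$ bits the likelihood ratio of $\bar R$ to $R_0$ is $f=(f_++f_-)/2$, where
\[ f_\pm=\prod_{i=1}^{2L}\left(1\pm\phi_i\frac{x_i-p}{p(1-p)}\right). \]
We have $f\ge\sqrt{f_+f_-}\ge\sqrt{1-\sigma/v^2}\ge1/2$. Put $u_i=\phi_i^2/(p(1-p))$, so that $\sum_iu_i\le\sigma/v\le1$. Under $R_0$ we have $\E f=1$ and
\[ \E f^2=\frac12\left(\prod_i(1+u_i)+\prod_i(1-u_i)\right)\le\cosh\Big(\sum_iu_i\Big)\le1+\sigma^2/v^2. \]
Since $-\ln f\le-(f-1)+(f-1)^2$ for $f\ge1/2$, and the stretches are independent, $D_0\le N\sigma^2/v^2$. Now $N\sigma^2\le\zeta^3V$ and also $N\sigma^2\le nL^5\delta^4\le\zeta^5t$. By the choice of $\zeta$,
\begin{equation}\label{Dsmall}
D_0\le\min\{V,t\}/20.
\end{equation}

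Let $z=V/2-7$ and $\Omega=\{x\mid I_0(x)-|\Phi(x)|<z\}$. Suppose that $R_0(\Omega)\ge1/2$. The data-processing inequality gives $D_0\ge R_0(\Omega)\ln(1/\bar R(\Omega))-\ln2$, so
\begin{equation}\label{Rlarge}
\bar R(\Omega)\ge\tfrac14e^{-2D_0}.
\end{equation}
On the other hand, $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le e^{-(p-q)^2/2}$ for all $q\in[0,1]$. Multiplying over the positions shows that $\E_QF^{-1/2}\le e^{-V/2}$. By~\eqref{transfer} and Markov's inequality,
\[ \bar R(\Omega)\le2\rho+Q(F<2^{z+1})\le2^{1-t}+\tfrac18\,2^{V/4}e^{-V/2}<\tfrac18e^{-t/10}+\tfrac18e^{-V/4}, \]
where we used $t-4\ge t/5$. By~\eqref{Dsmall} this contradicts~\eqref{Rlarge}. Hence $R_0(\Omega)<1/2$, and the loss on the constant source $p$ is at least $z/2\ge cW-C$.
\end{proof}

\subsection{The optimal loss}

One more term is present even without drift, because the output length itself carries information. For exact un-biasing this is well known~\cite{SW}. We need it for positive error.

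\begin{Fact}\label{fact:log}
If $\rho\le1/32$ and $n\ge C$, then $\Lambda_0(\Phi)\ge c\log n$.
\end{Fact}
\begin{proof}
Fix a constant source $p\in J$ with $p\ne1/2$, and put $z=\frac14\log n-1$. The variable $I_0(X)$ is a non-constant affine function of a binomial variable, so it falls in any interval of length $z+1$ with probability at most $Cn^{-1/2}\log n$. Suppose that~\eqref{converse} holds and $I_0(X)-m<z$, where $m=|\Phi(X)|$. Then $\pi(m)>n^{-1/4}$ and $I_0(X)\in[m-1,m+z]$. At most $n^{1/4}$ lengths satisfy $\pi(m)>n^{-1/4}$, so
\[ \Pr\big(I_0(X)-|\Phi(X)|<z\big)\le2\rho+Cn^{-1/4}\log n\le1/2 \]
for large $n$. The loss is then at least $z/2$.
\end{proof}

We can now prove the main results.

\begin{Theorem}\label{thm:main}
There are positive constants $c,C,n_0$, depending only on $J$, with the following property. If $n\ge n_0$, $0<\delta\le\beta$ and $5\le t=\log(1/\rho)\le\max\{n\delta^{2/3},\log n\}$, then
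\[ c\ \le\ \frac{\Lambda(n,\delta,\rho)}{n\delta^2+n^{3/5}(\delta t)^{2/5}+\log n}\ \le\ C. \]
Moreover, every $(\delta,\rho)$-normalisation has a loss of at least this order on some constant source.
\end{Theorem}
\begin{proof}
The assumption on $t$ gives $t\le W+\log n$, so the upper bound follows from~\eqref{upperA}. Let $\Phi$ be any $(\delta,\rho)$-normalisation. Fact~\ref{fact:log} gives $\Lambda_0(\Phi)\ge c\log n$, which allows us to absorb the additive constants in Propositions~\ref{prop:low1} and~\ref{prop:low2}. Thus $\Lambda_0(\Phi)\ge cn\delta^2$, and $\Lambda_0(\Phi)\ge cW$ if $t\le n\delta^{2/3}$. In the remaining case $W<t\le\log n$, so again $\Lambda_0(\Phi)\ge cW$.
\end{proof}

\begin{Theorem}\label{thm:sharp}
If $J$ is fixed and $\delta\to0$, $\rho\to0$ and $t/(n\delta^4)\to0$, then
\[ \Lambda(n,\delta,\rho)=(1+o(1))\,\frac{n\delta^2}{4v\ln2}. \]
\end{Theorem}
\begin{proof}
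Under these assumptions $n\delta^{7/3}$, $\sqrt{nt}$ and $1+\delta\sqrt n$ are all $o(n\delta^2)$. Apply~\eqref{upperB} and Proposition~\ref{prop:low1}.
\end{proof}

\noindent{\bf Comment.} If $t\log^4n\le n\delta^{2/3}$, then $W\ge t\log^{12/5}n$. In this part of the range of Theorem~\ref{thm:main}, the polynomial-time normalisation of Theorem~\ref{thm:upper} also has a loss of optimal order.

\section{Role of the drift bound for QRNGs}

For von Neumann normalisation, $\delta$ limits the length of a run which can be close to uniform. With the normalisation above, $\delta$ affects only the yield. For fixed $\rho\le1/32$ and large $n$, Theorem~\ref{thm:main} gives three regimes:
\begin{center}
\begin{tabular}{ll}
speed of drift & order of the optimal loss\\ \hline
$\delta\le n^{-3/2}\log^{5/2}n$ & $\log n$\rule{0pt}{2.8ex}\\
$n^{-3/2}\log^{5/2}n\le\delta\le n^{-1/4}$ & $n^{3/5}\delta^{2/5}$\\
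$n^{-1/4}\le\delta\le\beta$ & $n\delta^2$
\end{tabular}
\end{center}

A natural case is $\delta=1/n$, when the bias can cross the whole of $J$ during one run. The optimal loss then has order $n^{1/5}$ for fixed $\rho\le1/32$, and order $n^{1/5}\log^{2/5}n$ for $\rho=1/n$. This is smaller than the uncertainty in the entropy itself: constant sources whose biases differ by $n^{-1/2}$ cannot be reliably distinguished, yet their entropies can differ by order $\sqrt n$. The normalisation avoids this obstacle by estimating the self-information of the string actually produced.

The lower bounds matter for calibration. They hold on sources which do not drift at all, so the cost is set by the drift that the designer has to allow for. No method of adapting to the data can recover it while keeping the same guarantee.

\section{Conclusions}

For independent bits whose bias drifts inside a known interval at a bounded speed, we have determined the order of the optimal loss of normalisation for large $n$ and $5\le t\le\max\{n\delta^{2/3},\log n\}$. We have also found its leading constant under the assumptions of Theorem~\ref{thm:sharp}. Unlike von Neumann's procedure, our normalisation reads the whole string and uses the parameters $J,\delta,\rho$. It gives no guarantee conditional on a very unlikely output length, and we have not optimised the constants.

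For larger $t$ the upper bound~\eqref{upperA} remains valid, but the optimal order is an \emph{open question}. It is also an \emph{open question} whether the term $n^{3/5}(\delta t)^{2/5}$ has an exact asymptotic constant.

\end{document}
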